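\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\INR}{\mathrm{INR}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vol}{\operatorname{vol}}

\title{Closed form many-user capacity of the symmetric Gaussian
interference channel at high interference-to-noise ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the channel behind the symmetric water filling game: $L$
users with equal power budgets and the same real amplitude $\sqrt g>0$
on every cross link. We study the limit, as $L\to\infty$, of its
Shannon sum capacity per user. For a flat channel with
$\INR=g\,\SNR\ge1000$ we prove that for every $g$ this limit is exactly
$$
\min\Bigl\{\tfrac12\ln\INR,\ \min_{k\ge1,\,p\ge0}
\ln\bigl(k^2+(k-p\sqrt g)^2\,\SNR\bigr)\Bigr\}
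$$
nats per two real samples, where $k$ and $p$ are integers. At lower
$\INR$ the formula is still exact whenever the second term is the
smaller one. For parallel channels we obtain a water filling version
of the formula, which is exact under explicit conditions and whose
error always vanishes as the power grows. Measured against capacity,
the cost of anarchy of the game is of order $\ln L$ if $1/\sqrt g$ is
an integer, and of order $L$ for all other $g\in(0,1)$. Finally, if
$\sqrt g=k/p$ in lowest terms with $k\ge2$, the channel has
$(2+o(1))L\ln k/\ln L$ degrees of freedom.

\medskip\noindent
{\bf Key-words:} interference channel, symmetric water filling game,
sum capacity, lattice codes, cost of anarchy
\end{abstract}

\section{Introduction}

Transmitters that share a band can choose their spectra selfishly or
can follow a common plan, and a basic question is how much is lost in
the first case. Altman, Avrachenkov and Garnaev \cite{AAG} found the
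Nash equilibrium of the symmetric water filling game in closed form for
any number $L$ of users, and compared it numerically with centralized
power control. In both regimes the receivers treat interference as
noise. Cooperating users can also choose their codes, so the full loss
has to be measured against the Shannon sum capacity. For this benchmark
there has been no comparable formula. With two users the capacity is
known to within one bit \cite{ETW}. With more users it is known when
the interference is very weak \cite{AV} or very strong \cite{SJVJ}, and
the generalized degrees of freedom were found in \cite{JV}. Etkin and
Ordentlich \cite{EO} discovered that arithmetic matters: there are
$L/2$ degrees of freedom at an algebraic irrational cross gain, and,
for $L\ge3$, strictly fewer at a rational one (see also \cite{WSV}).
The closest work is that of Ordentlich, Erez and Nazer \cite{OEN}. They
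approximate the capacity of the symmetric channel outside an outage set
of gains, with a gap of order $\ln L$ per user. Nam \cite{Nam} gave
upper bounds that can be evaluated for large $L$ and that show a loss
around $g=1$. None of these results determines the capacity per user of
a large network at a given power and a general gain.

Here we find this quantity for equal budgets and a common positive
cross gain. On a flat channel the answer is exact for every gain as
soon as the interference-to-noise ratio of one cross link reaches
30 dB. It is governed by the rational approximations of $\sqrt g$. In
particular, in a large network no code can remove the dips that lattice
schemes show near rational gains. Below 30 dB we get the exact value on
an explicit set of parameters and bounds elsewhere. For parallel
channels the formula becomes a concave power allocation problem, which
under an explicit condition reduces to single user water filling.

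The coding scheme is lattice alignment \cite{BPT,SJVJ}. Its rate
involves the quadratic form familiar from compute-and-forward
\cite{NG,OEN}, and the separation of linearly dependent and independent
error events follows \cite{OE}. Our main contribution is the pair of
matching upper bounds. We show that in any code the sum of many
interfering signals hides bounded sums of codewords, so that each
receiver in effect observes its signal modulo a group. The starting
point resembles the entropy method for random walks \cite{KV}. One of
the two bounds also uses transportation inequalities, which Polyanskiy
and Wu \cite{PW} brought to the two user interference channel.

In Sections~\ref{sec:game} and \ref{sec:channel} we describe the game
and the channel. Section~\ref{sec:lattice} gives the coding scheme, and
Sections~\ref{sec:rec} and \ref{sec:second} give the upper bounds. They
are combined into the closed form solution in Section~\ref{sec:closed}.
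Section~\ref{sec:anarchy} treats the cost of anarchy and the degrees of
freedom, and Section~\ref{sec:num} contains examples.

\section{Single decision maker and the symmetric game}
\label{sec:game}

There are $n$ sub-channels with weights $\pi_i>0$, $\sum_i\pi_i=1$, and
noise levels $N_i>0$. We write $\bar N=\sum_i\pi_iN_i$. A user with
budget $\bar T>0$ chooses powers from the set
$$
\mathcal T=\Bigl\{T\in[0,\infty)^n:\ \sum_i\pi_iT_i\le\bar T\Bigr\}.
$$
When alone, the user obtains the water filling value
$$
V(\bar T)=\max_{T\in\mathcal T}\sum_i\pi_i\ln(1+T_i/N_i),
$$
for which \cite[Theorem 2]{AAG} gives a closed form. The function $V$
is increasing and concave, $V(0)=0$, $V(x)=\ln x+O(1)$ as $x\to\infty$,
and $V(\rho x)\le V(x)+\ln\rho$ for $\rho\ge1$.

In the game with $L$ users, equal budgets and crosstalk coefficient
$g$, user $j$ chooses $T^j\in\mathcal T$ and receives
$$
v^j=\sum_i\pi_i\ln\Bigl(1+\frac{T^j_i}{N_i+g\sum_{l\ne j}T^l_i}\Bigr).
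$$
For $g\in(0,1)$ the Nash equilibrium is unique \cite{AAG}. In it every
user plays
\begin{equation}\label{eq:NE}
T_i=\frac{[t-N_i]_+}{1+(L-1)g},
\end{equation}
where the level $t$ exhausts the budget.

\section{The symmetric interference channel}
\label{sec:channel}

Now let $g>0$ be arbitrary. A block has $m$ real coordinates, of which
$m_i=\pi_im$ belong to sub-channel $i$. We ignore rounding, which
changes rates by $o(1)$. In a coordinate of sub-channel $i$, receiver
$j$ observes
$$
x_j+\sqrt g\sum_{l\ne j}x_l+z_j,\qquad z_j\sim\mathcal N(0,N_i).
$$
The noise is independent across coordinates, the messages are
independent, and each codeword has energy at most $m\bar T$. Rates are
measured in nats per two real samples, so that $v^j$ is the rate of a
Gaussian code with interference treated as noise. The game specifies
only power gains. That all cross amplitudes equal $+\sqrt g$ is an
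assumption of this paper, as it is in \cite{JV,OEN}.

Let $C_L$ be the sum capacity. If one user is removed, the remaining
receivers can simulate its signal. Hence any $L-1$ components of an
achievable rate vector sum to at most $C_{L-1}$. By averaging, $C_L/L$
is non-increasing. We call
$$
c=\lim_{L\to\infty}C_L/L
$$
the {\it many-user capacity}.

Put $\lambda=1/\sqrt g$ and $\xi_j=\sqrt{g/N_i}\,x_j$ on sub-channel
$i$. The channel becomes
\begin{equation}\label{eq:channel}
Y_j=\lambda\xi_j+\sum_{l\ne j}\xi_l+Z,\qquad Z\sim\mathcal N(0,I_m).
\end{equation}
For a power vector $T$ and integers $k\ge1$, $p\ge0$ define
\begin{align*}
A(T)&=\frac12\sum_i\pi_i\ln\frac{gT_i}{N_i},\\
B_{k,p}(T)&=\sum_i\pi_i\ln\Bigl(k^2+(k-p\sqrt g)^2\frac{T_i}{N_i}\Bigr),
\qquad B(T)=\min_{k,p}B_{k,p}(T),
\end{align*}
with $\ln0=-\infty$. These functions are concave and non-decreasing in
$T$. Finally, let
$$
\Phi(\bar T)=\max_{T\in\mathcal T}\min\{A(T),B(T)\}.
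$$

\section{A lattice coding scheme}
\label{sec:lattice}

We use the mean value formulas of Siegel and Rogers \cite{Si,Ro}. Let
$m\ge3$ and let $\Lambda\subset\mathbb R^m$ be a random lattice of
covolume $\Delta$, drawn from the invariant probability measure. For
non-negative measurable $f$ and $F$,
$$
\E\sum_{u\in\Lambda\setminus\{0\}}f(u)=\frac1\Delta\int f,\qquad
\E\sum_{\substack{u,u'\in\Lambda\\ \text{lin.\ independent}}}F(u,u')
=\frac1{\Delta^2}\iint F .
$$

\begin{Proposition}\label{prop:lower}
For every $L$ we have $C_L/L\ge\Phi(\bar T)$.
\end{Proposition}

{\it Proof.} Take $T\in\mathcal T$ and $0<R<\min\{A(T),B(T)\}$. Put
$Q_i=gT_i/N_i$ and fix a small $\eta>0$. Let $\mathcal S$ be the
product of the balls of radius $\sqrt{m_iQ_i}$ in $\mathbb R^{m_i}$,
and let $\mathcal Z$ be the ball of radius $\sqrt{m(1+\eta)}$ in
$\mathbb R^m$. Draw independently a lattice $\Lambda$ of covolume
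$\Delta=e^{-mR/2}\vol\mathcal S$, a uniform point $x\in\mathcal S$, and
$z\sim\mathcal N(0,I_m)$. Call $(x,z)$ {\it bad} if
$z\notin\mathcal Z$, or if there are $u,u'\in\Lambda$ with $u\ne0$ and
\begin{equation}\label{eq:bad}
x+u\in\mathcal S,\qquad z-\lambda u+u'\in\mathcal Z .
\end{equation}
We show that the probability of this event tends to zero.

The expected number of linearly independent solutions of (\ref{eq:bad})
is
$$
\frac{\vol\mathcal S\,\vol\mathcal Z}{\Delta^2}
=\exp\Bigl(\frac m2\bigl(2R-2A(T)+\ln(1+\eta)+o(1)\bigr)\Bigr),
$$
which tends to zero if $\eta$ is small.

A dependent solution has the form $u=ky$, $u'=py$ with
$y\in\Lambda\setminus\{0\}$, $k\ge1$ and $p\in\mathbb Z$. Let
$x^i,y^i,z^i$ denote the parts of the vectors in sub-channel $i$, and
put $\tilde x^i=x^i/\sqrt{Q_i}$. The Gram matrix of
$(\tilde x^i,z^i)$, divided by $m_i$, tends to the identity in
probability. So we may assume that $z\in\mathcal Z$ and
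\begin{equation}\label{eq:typ}
|a\tilde x^i+bz^i|^2\ge(1-\eta)m_i
\quad\text{for all $i$ and all $a^2+b^2=1$.}
\end{equation}
Put $\beta=p-k\lambda$, $\rho_i=(k^2/Q_i+\beta^2)^{1/2}$ and
$(a_i,b_i)=(k/\sqrt{Q_i},\beta)/\rho_i$. By (\ref{eq:bad}),
\begin{align*}
(2+\eta)m&\ge\sum_i\Bigl(|\tilde x^i+ky^i/\sqrt{Q_i}|^2
+|z^i+\beta y^i|^2\Bigr)\\
&=\sum_i\Bigl(|\rho_iy^i+a_i\tilde x^i+b_iz^i|^2
+|a_iz^i-b_i\tilde x^i|^2\Bigr).
\end{align*}
By (\ref{eq:typ}), $y$ lies in the ellipsoid
$\sum_i|\rho_iy^i+a_i\tilde x^i+b_iz^i|^2\le(1+2\eta)m$. The expected
number of non-zero lattice points in this ellipsoid is
$$
\exp\Bigl(\frac m2\bigl(R+\ln(1+2\eta)+o(1)\bigr)\Bigr)
\prod_i(k^2+\beta^2Q_i)^{-m_i/2},
$$
where $o(1)$ does not depend on $(k,p)$. We have
$\beta^2Q_i=(k-p\sqrt g)^2T_i/N_i$, and a negative $p$ gives a larger
value than $p=0$. Thus for large $m$ the product is at most
$e^{-(1-\eta)mB(T)/2}(k^2+\beta^2Q_1)^{-3/2}$. The last factor is
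summable over $(k,p)$. Since $R<B(T)$, the expected number of dependent
solutions also tends to zero for small $\eta$.

Hence there is a lattice for which $(x,z)$ is bad with probability at
most $\gamma_m$, where $\gamma_m\to0$. The points $x$ for which the
conditional probability is at most $2\gamma_m$ fill at least half of
$\mathcal S$. So some coset $d+\Lambda$ contains at least
$\frac12e^{mR/2}$ of them. All users take these points as their
codebook in (\ref{eq:channel}). Receiver $j$ looks for a codeword $x'$
with $Y_j-(L-1)d-\lambda x'\in\Lambda+\mathcal Z$. Unless $(\xi_j,Z)$
is bad, the transmitted codeword is the only one. \hfill$\square$

\section{A recursive approach to the upper bound}
\label{sec:rec}

From now on mutual information $I$ is multiplied by $2/m$, and $h(Y)$
denotes $2/m$ times the differential entropy of $Y$, minus
$\ln(2\pi e)$. The symbol $Z_t$ stands for a centered Gaussian vector
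of covariance $t$, independent of the variables already introduced.
Here $t$ is a number, or a diagonal matrix that is constant on each
sub-channel. For numbers $0<t\le t'$ we have $h(Z_t)=\ln t$ and
\begin{equation}\label{eq:noise}
h(Y+Z_t)\le h(Y+Z_{t'})\le h(Y+Z_t)+\ln(t'/t).
\end{equation}
If $K$ is independent of $(M,Y,S)$, then
\begin{equation}\label{eq:split}
I\bigl(M;Y\pm(S+K)\bigr)\le I(M;Y)+I(S;S+K).
\end{equation}
Indeed, the left side is at most $I(M;Y)+I(M;S+K\,|\,Y)$, and the last
term is at most $I(M,Y,S;S+K)=I(S;S+K)$.

Take a reliable code for $L$ users with sum rate close to $C_L$. Use it
$L!$ times independently, assigning the codebooks to the users in all
possible orders, and let $m$ be the total length. We obtain independent
inputs $\xi_1,\ldots,\xi_L$ with a common power vector
$T\in\mathcal T$. Relabelling the users amounts to permuting the
blocks, so it does not change the entropy of any expression
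$\sum_lb_l\xi_l+Z_t$. Write $\xi=\xi_1$. By Fano's inequality, the
number
$$
R=I(\xi;Y_1)
$$
is at least $C_L/L$ minus a quantity that can be made arbitrarily
small. Put $G(x)=V(xg\bar T)$. Since the Gaussian law maximizes entropy
for given variances, for numbers $t>0$ we have
\begin{equation}\label{eq:gauss}
h\Bigl(\sum_lb_l\xi_l+Z_t\Bigr)\le\ln t+G\Bigl(\sum_lb_l^2/t\Bigr).
\end{equation}

The first lemma says that a long sum of inputs hides a short one, even
if the short sum repeats its terms.

\begin{Lemma}\label{lem:mask}
Let $S$ be a sum of at most $q$ inputs, with repetitions allowed. Let
$W$ be a sum of at least $\ell-1$ distinct inputs that do not occur in
$S$. Then for $\varepsilon>0$
$$
I(S;S+W+Z_\varepsilon)\le\mu(q,\ell):=q^2\,G(\ell/\varepsilon)/\ell .
$$
\end{Lemma}

{\it Proof.} We may assume $q\ge1$. Put $f=\lceil\ell/q\rceil$, so that
$q(f-1)\le\ell-1$. Give each term of $S$ its own $f-1$ terms of $W$ and
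its own independent part $Z_{\varepsilon/q}$ of the noise. Discarding
the remaining summands can only increase the information. By repeated
use of (\ref{eq:split}) and by symmetry,
$$
I(S;S+W+Z_\varepsilon)\le q\,I(\xi_1;Y),\qquad
Y=\xi_1+\dots+\xi_f+Z_{\varepsilon/q}.
$$
As the inputs are independent,
$fI(\xi_1;Y)\le I(\xi_1,\ldots,\xi_f;Y)\le G(fq/\varepsilon)$. It
remains to note that $fq\ge\ell$ and that $G(x)/x$ is non-increasing.
\hfill$\square$

\medskip
The next lemma shows that a receiver may multiply its output by $k$ and
then delete the integer multiple $p\xi$ of its own signal.

\begin{Lemma}\label{lem:key}
Let $k,\ell,r\ge1$ and $p\ge0$ be integers, $0<\varepsilon\le1/4$ and
$L\ge4\ell r+2$. Put $\beta=p-k\lambda$ and
$W=\xi_2+\dots+\xi_{\ell+1}$. Then
\begin{equation}\label{eq:key}
R\le h(\beta\xi+W+Z_{k^2})-h(W+Z_1)+\mathcal E\le B_{k,p}(T)+\mathcal E,
\end{equation}
where
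$$
\mathcal E=\frac{G(4\ell r)}r+\mu(k,\ell)
+\mu\bigl(p+2\ell rk^r,\lfloor L/2\rfloor\bigr)-\ln(1-2\varepsilon).
$$
\end{Lemma}

{\it Proof.} From pairwise disjoint sets of users other than user 1,
form sums $W_1,W'_1,\ldots,W_r,W'_r$ of $\ell$ inputs each, and a sum
$W_*$ of $\lfloor L/2\rfloor$ inputs. Define recursively
$$
S_0=0,\qquad S_s=kS_{s-1}+W_s+W'_s\quad\text{for } s\in[1,r].
$$
Put $q=\lceil p/k\rceil$, $a=kq-p\in[0,k)$, $u=1-\varepsilon$ and
$H_s=h(S_s+Z_u)$.

Fix $s$. Removing interferers gives $R\le I(\xi;\lambda\xi+W_*+Z_1)$.
We can write
$$
\lambda\xi+W_*+Z_1=\bigl[(\lambda-q)\xi-S_{s-1}+Z_u\bigr]
+\bigl[q\xi+S_{s-1}+W_*+Z_\varepsilon\bigr].
$$
Here $q\xi+S_{s-1}$ is a sum of at most $p+2\ell rk^r$ inputs. Let
$\mu_*$ be the third term of $\mathcal E$. Apply (\ref{eq:split}) and
Lemma~\ref{lem:mask}, and multiply the first bracket by $-k$. Since
$k(q-\lambda)=a+\beta$, we get
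\begin{align*}
R-\mu_*&\le h\bigl((a+\beta)\xi+kS_{s-1}+Z_{k^2u}\bigr)-2\ln k-H_{s-1}\\
&\le\Bigl[h\bigl((a+\beta)\xi+S_s+Z_{k^2u}\bigr)-H_s\Bigr]
+\bigl[H_s-H_{s-1}-2\ln k\bigr].
\end{align*}
The second step uses the fact that adding the independent vector
$W_s+W'_s$ does not decrease entropy.

Put $F=\beta\xi+Z_{(k^2-1)u}$ and $M=(\xi,F)$. The first bracket in the
last line equals $I(M;F+a\xi+S_s+Z_u)$. We discard $kS_{s-1}$ and write
the rest as $[F+W_s+Z_{1-2\varepsilon}]+[a\xi+W'_s+Z_\varepsilon]$. By
(\ref{eq:split}), Lemma~\ref{lem:mask} and (\ref{eq:noise}), that
bracket is at most
\begin{align*}
&h(F+W_s+Z_{1-2\varepsilon})-h(W_s+Z_{1-2\varepsilon})+\mu(k,\ell)\\
&\qquad\le h(\beta\xi+W+Z_{k^2})-h(W+Z_1)-\ln(1-2\varepsilon)+\mu(k,\ell).
\end{align*}

The second bracket telescopes. The squared coefficients of $S_r$ sum to
at most $2\ell rk^{2r}$, so by (\ref{eq:gauss})
$$
H_r-H_0\le G(4\ell rk^{2r})\le2r\ln k+G(4\ell r).
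$$
Averaging over $s\in[1,r]$ gives the first inequality in
(\ref{eq:key}).

For the second one put $F'=\beta\xi+Z_{k^2-1}$. The entropy difference
in (\ref{eq:key}) equals $I(F';F'+W+Z_1)$, which is at most
$I(F';F'+Z_1)=h(\beta\xi+Z_{k^2})\le B_{k,p}(T)$. \hfill$\square$

\medskip
Now let $L\to\infty$, choosing the codes so that $\liminf R\ge c$. Pass
to a subsequence along which the power vectors converge to some
$T^*\in\mathcal T$. Take
\begin{equation}\label{eq:param}
\ell=r=\lceil\sqrt{\ln L}\,\rceil,\qquad\varepsilon=1/(4\ell).
\end{equation}
Since $G$ grows logarithmically and $k^r=L^{o(1)}$, we have
$\mathcal E\to0$ for each fixed pair $(k,p)$. This gives the first
upper bound.

\begin{Proposition}\label{prop:B}
We have $c\le B(T^*)$.
\end{Proposition}

\section{The second upper bound}
\label{sec:second}

It remains to match the term $A$. To get the exact constant we keep
track of the distance between the input and a Gaussian vector. The
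errors caused by this distance will be smaller than the entropy it
costs.

Write $\|Y\|^2=\E|Y|^2/m$. Let $d(Y,Y')$ be the minimum of $\|Y-Y'\|$
over all couplings of the two laws. Talagrand's inequality \cite{Ta}
states that $m\,d(Y,Z_v)^2$ is at most $2v$ times the relative entropy
of $Y$ with respect to $Z_v$. In our units it reads
\begin{equation}\label{eq:tal}
h(Y)\le\ln v+\bigl(\|Y\|^2-v-d(Y,Z_v)^2\bigr)/v,\qquad v>0 .
\end{equation}
We also need a known smoothing estimate of logarithmic Harnack type
(compare \cite{BGL}).

\begin{Lemma}\label{lem:harnack}
For jointly distributed $Y,Y'$ with finite second moments and a
positive diagonal matrix $t$,
$$
h(Y)\le h(Y'+Z_t)+\|t^{-1/2}(Y-Y')\|^2 .
$$
\end{Lemma}

{\it Proof.} Let $f$ be the density of $Y'+Z_t$. Then
$\tilde f(y)=\E f(y+Z_t)$ is also a density. Moving the center of the
Gaussian from $y$ to $y'$ and applying Jensen's inequality, we get
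$$
\ln\tilde f(y)\ge\E\ln f(y'+Z_t)-|t^{-1/2}(y-y')|^2/2 .
$$
The differential entropy of $Y$ is at most $-\E\ln\tilde f(Y)$.
Averaging over $(y,y')=(Y,Y')$ gives the claim. \hfill$\square$

\begin{Lemma}\label{lem:couple}
Let $\|X\|=1$, $\omega=d(X+Z_{1/9},Z_{10/9})$ and $U=X+Z_9$. There is a
function $P$ of $U$ with $\|P\|\le\omega$ such that
$\Gamma=-(U+P)/10$ has the law of $Z_{1/10}$ and
$$
I(X;\Gamma)+h(X+\Gamma)\le-\omega^2/4 .
$$
\end{Lemma}

{\it Proof.} Adding $Z_{80/9}$ to both sides of an optimal coupling
shows that $d(U,Z_{10})\le\omega$. Since $U$ has a density, there is an
optimal transport map $U\mapsto U+P$ onto the law of $Z_{10}$. Then
$\|P\|\le\omega$, the vector $\Gamma$ has the required law, and
\begin{equation}\label{eq:IG}
I(X;\Gamma)\le I(X;U)\le\ln(10/9).
\end{equation}

Put $F=X-U/10$. We first bound $e=\E[F|U]$. Let $J(t)$ be the Fisher
information per coordinate of $X+Z_t$, and put
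$$
j(t)=J(t)-\frac1{1+t},\qquad D(t)=\ln(1+t)-h(X+Z_t).
$$
Both functions are non-negative, and $D'=-j$ by de Bruijn's identity.
Stam's inequality $1/J(t+s)\ge1/J(t)+s$ \cite{St}, together with
$1/J(t)\le1+t$, shows that $j$ is non-increasing. The number $D(t)$ is
$2/m$ times the relative entropy of $X+Z_t$ with respect to $Z_{1+t}$.
So joint convexity of relative entropy, applied to the coupling that
defines $\omega$, gives $D(1/9+s)\le\omega^2/s$. Take $s=40/9$, so that
$1/9+2s=9$. Then
$$
s\,j(9)\le D(1/9+s)\le\omega^2/s .
$$
If $f$ is the density of $U$, then $\E[X|U]=U+9\nabla\ln f(U)$. Hence
$e=9(\nabla\ln f(U)+U/10)$, and integration by parts gives
$\|e\|^2=81j(9)$. Therefore $\|e\|\le81\omega/40$.

Now $X+\Gamma=F-P/10$, where $\|F\|^2=0.9$ and $P$ is a function of
$U$. Thus
$$
\|X+\Gamma\|^2\le0.9+0.2\|e\|\|P\|+0.01\|P\|^2\le0.9+0.415\,\omega^2 .
$$
Also, $F$ has the law of $0.9(X+Z_{1/9})$. So
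$d(F,Z_{0.9})=0.9\,\omega$ and $d(X+\Gamma,Z_{0.9})\ge0.8\,\omega$. By
(\ref{eq:tal}),
$$
h(X+\Gamma)\le\ln0.9+\frac{0.415-0.64}{0.9}\,\omega^2
=\ln0.9-\omega^2/4 .
$$
Adding (\ref{eq:IG}) finishes the proof. \hfill$\square$

\begin{Proposition}\label{prop:A}
Let $T^\circ$ be a power vector, not necessarily in $\mathcal T$, with
$gT_i^\circ/N_i\ge1000$ for all $i$ and
$\sum_i\pi_iT^*_i/T^\circ_i\le1$. Then $c\le A(T^\circ)$.
\end{Proposition}

{\it Proof.} Scaling $T^\circ$ up slightly and using the continuity of
$A$, we may assume that the sum is less than 1. We use the codes of
Section~\ref{sec:rec} and the parameters (\ref{eq:param}), and $o(1)$
refers to $L\to\infty$. Let $Q$ be the diagonal matrix with entries
$gT^\circ_i/N_i$ on sub-channel $i$. For large $L$ we have
$\|Q^{-1/2}\xi\|\le1$. Adding a constant vector to $\xi$ changes none
of the entropies in Section~\ref{sec:rec}, so we may assume that
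$X=Q^{-1/2}\xi$ has $\|X\|=1$. Let $\omega,U,P,\Gamma$ be given by
Lemma~\ref{lem:couple}. Put
$$
K=Q^{1/2}\Gamma,\qquad K_1=10Q^{-1}K+Z_{1-10Q^{-1}},\qquad K_0=K-K_1 .
$$
Then $K$ is Gaussian with covariance $Q/10$. The vectors $K_0$ and
$K_1$ are independent Gaussians, $K_1$ is standard, and
$I(\xi;K_0,K_1)=I(X;\Gamma)$. We bound $R$ in two ways and add the
results.

{\it Step 1.} By Hermite's bound, a positive binary quadratic form of
determinant $\delta$ takes a value at most $2\sqrt{\delta/3}$ at some
non-zero integer point. Hence there is $(k,p)\ne(0,0)$ such that, with
$\beta=p-k\lambda$,
$$
k^2/1000+7\beta^2\le2\sqrt{7/3000}<1/10 .
$$
As $|\beta|<1$, we have $k\ne0$. We may take $k\ge1$, and then $p\ge0$.
We claim that
\begin{equation}\label{eq:s1}
h(\beta\xi+W+Z_{k^2})\le h(W+Z_{Q/10})+\omega^2/5 .
\end{equation}
For $\beta=0$ this follows from $k^2\le Q/10$. Otherwise add
$Z_{\beta^2Q/9}$ on the left, which does not decrease the entropy. The
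vector $\beta\xi+Z_{\beta^2Q/9}$ has the law of
$\beta Q^{1/2}(X+Z_{1/9})$. Couple it with $\beta Q^{1/2}Z_{10/9}$ as
in the definition of $\omega$, independently of $W+Z_{k^2}$.
Lemma~\ref{lem:harnack} with $t=5\beta^2Q$ has error term $\omega^2/5$,
and the resulting Gaussian noise has covariance
$k^2+(10/9+5)\beta^2Q\le Q/10$. This proves (\ref{eq:s1}).

By (\ref{eq:noise}) and the symmetry of the Gaussian law,
$$
h(W+Z_{Q/10})-h(W+Z_1)\le I(K_0;K-W-Z_\varepsilon)+\varepsilon .
$$
Write $K-W-Z_\varepsilon=(\xi+K)-(\xi+W+Z_\varepsilon)$ and apply
(\ref{eq:split}) and Lemma~\ref{lem:mask}. Together with
(\ref{eq:key}) and (\ref{eq:s1}), this gives
\begin{equation}\label{eq:R1}
R\le I(K_0;\xi+K)+\omega^2/5+o(1).
\end{equation}

{\it Step 2.} Let $q\ge0$ be an integer with $|\lambda-q|\le1/2$. We
split $q\xi$, the interference and $Z_\varepsilon$ off $Y_1$. By
(\ref{eq:split}), Lemma~\ref{lem:mask} and (\ref{eq:noise}),
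$$
R\le I(\xi;(\lambda-q)\xi+Z_1)+o(1)\le I(\xi;\xi+Z_4)+o(1).
$$
Put $\alpha=1-Q^{-1}$. From the definitions,
$\xi+K_1=\alpha\xi-Q^{-1/2}P+Z'$, where $Z'$ is Gaussian, independent
of $\xi$, and has covariance $9Q^{-1}+1-10Q^{-1}=\alpha$. Therefore
$$
(\xi+K_1)+(Q^{-1/2}P+Z_2)=\alpha\xi+Z'+Z_2 .
$$
Since $(\alpha+2)\alpha^{-2}\le4$, this observation of $\xi$ is at
least as informative as $\xi+Z_4$. By the Gaussian entropy bound,
$I(P;Q^{-1/2}P+Z_2)\le\|Q^{-1/2}P\|^2/2$. So (\ref{eq:split}) gives
\begin{equation}\label{eq:R2}
R\le I(\xi;\xi+K_1)+\omega^2/2000+o(1).
\end{equation}

{\it Step 3.} Since $h(K_1|K_0)=0$, we have
$h(K_1|\xi,K_0)=-I(\xi;K_1|K_0)$, which is finite. Hence
\begin{align*}
I(\xi;\xi+K_1)&\le I(\xi;K_0)+h(\xi+K|K_0)-h(K_1|\xi,K_0)\\
&=I(\xi;K_0,K_1)+h(\xi+K)-I(K_0;\xi+K).
\end{align*}
Moreover, $h(\xi+K)=h(X+\Gamma)+2A(T^\circ)$. Adding (\ref{eq:R1}) and
(\ref{eq:R2}) and using Lemma~\ref{lem:couple}, we obtain
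$$
2R\le2A(T^\circ)+\Bigl(\frac15+\frac1{2000}-\frac14\Bigr)\omega^2+o(1)
\le2A(T^\circ)+o(1).
$$
Letting $L\to\infty$ gives $c\le A(T^\circ)$. \hfill$\square$

\section{Closed form solution for many users}
\label{sec:closed}

We can now put the three bounds together.

\begin{Theorem}\label{thm:general}
For every $g>0$ and all weights and noise levels the following hold.

(i) $\Phi(\bar T)\le c\le\Phi(\bar T)+
\ln\bigl(1+1000\bar N/(g\bar T)\bigr)$.

(ii) If the maximum that defines $\Phi(\bar T)$ is attained at a vector
$T^\circ$ with $gT^\circ_i/N_i\ge1000$ for all $i$, then
$c=\Phi(\bar T)$.

(iii) Let $k\ge1$ and $p\ge0$ be coprime. If some maximizer $T$ of
$B_{k,p}$ on $\mathcal T$ satisfies $B_{k,p}(T)\le A(T)$, then
$$
c=2\ln k+V\bigl((1-p\sqrt g/k)^2\,\bar T\bigr).
$$
\end{Theorem}

{\it Proof.} (i) The lower bound is Proposition~\ref{prop:lower}. Put
$T^\circ_i=T^*_i+1000N_i/g$. Propositions~\ref{prop:B} and \ref{prop:A}
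give $c\le\min\{A(T^\circ),B(T^\circ)\}$. With
$\rho=1+1000\bar N/(g\bar T)$ we have $T^\circ/\rho\in\mathcal T$, and
dividing the powers by $\rho$ lowers $A$ and $B$ by at most $\ln\rho$.

(ii) Suppose that $c>\Phi(\bar T)$. Then $B(T^*)>\Phi(\bar T)$ by
Proposition~\ref{prop:B}. By concavity, $B>\Phi(\bar T)$ at
$T^\eta=(1-\eta)T^\circ+\eta T^*$ for all $\eta\in(0,1)$. If
$A(T^\circ)>\Phi(\bar T)$, then $A(T^\eta)>\Phi(\bar T)$ for small
$\eta$ by continuity. If $A(T^\circ)=\Phi(\bar T)$, then
Proposition~\ref{prop:A} forces $\sum_i\pi_iT^*_i/T^\circ_i>1$. This
says that $A(T^\eta)$ has a positive derivative at $\eta=0$. In both
cases $\min\{A,B\}$ exceeds its maximum at some $T^\eta\in\mathcal T$,
which is impossible.

(iii) The right side equals $\max_{\mathcal T}B_{k,p}$, so it bounds
$c$ from above by Proposition~\ref{prop:B}. Put $Q_i=gT_i/N_i$. If
$(k',p')$ is not proportional to $(k,p)$, Hadamard's inequality gives
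$$
\bigl(k^2+Q_i(p-k\lambda)^2\bigr)\bigl(k'^2+Q_i(p'-k'\lambda)^2\bigr)
\ge Q_i(kp'-k'p)^2\ge Q_i .
$$
Hence $B_{k',p'}(T)\ge2A(T)-B_{k,p}(T)\ge B_{k,p}(T)$. Multiples of
$(k,p)$ give values that are at least as large, too. So
$\min\{A(T),B(T)\}=B_{k,p}(T)$, and Proposition~\ref{prop:lower} gives
equality. \hfill$\square$

\medskip
For a flat channel the result takes the following form.

\begin{Theorem}\label{thm:flat}
Let $n=1$, $\SNR=\bar T/N_1$ and $\INR=g\,\SNR$, where $g>0$. If
$\INR\ge1000$, then
\begin{equation}\label{eq:main}
\lim_{L\to\infty}\frac{C_L}L=
\min\Bigl\{\frac12\ln\INR,\ \min_{k\ge1,\,p\ge0}
\ln\bigl(k^2+(k-p\sqrt g)^2\,\SNR\bigr)\Bigr\}.
\end{equation}
The same equality holds at any $\INR$ if some integers $k\ge1$, $p\ge0$
satisfy
\begin{equation}\label{eq:ford}
k^2+(k-p\sqrt g)^2\,\SNR\le\sqrt{\INR}.
\end{equation}
In the remaining cases with $\INR\ge2$, the left side of
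(\ref{eq:main}) exceeds the right side by an amount between $0$ and
$\ln(2/\sqrt3)<0.144$.
\end{Theorem}

{\it Proof.} For $n=1$ the maximum in $\Phi$ is attained at $T=\bar T$,
so the first claim is Theorem~\ref{thm:general}(ii). At every power,
Propositions~\ref{prop:lower} and \ref{prop:B} give
$\min\{A(\bar T),B(\bar T)\}\le c\le B(\bar T)$. This proves the second
claim. For the third, the form $k^2+\INR\,(p-k\lambda)^2$ takes a value
at most $2\sqrt{\INR/3}$ at some non-zero integer point. This value is
less than $\INR$, so $k\ne0$. Thus
$B(\bar T)\le A(\bar T)+\ln(2/\sqrt3)$. \hfill$\square$

\medskip
Evaluating (\ref{eq:main}) takes finitely many operations. Only
$k\le\INR^{1/4}$ can matter, with $p$ an integer nearest to
$k/\sqrt g$. For coprime $k$ and $p$, condition (\ref{eq:ford}) says
that the point $(1/\sqrt g,1/\sqrt{\INR})$ lies in the Ford disc of
$p/k$. This is the disc of radius $1/(2k^2)$ in the upper half-plane
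that touches the real axis at $p/k$. The disc with $(k,p)=(1,0)$ is the
very strong interference regime $g\ge(1+\SNR)^2/\SNR$ of \cite{SJVJ}.
So that regime is one member of an infinite family indexed by the
non-negative rationals.

\section{Cost of anarchy and degrees of freedom}
\label{sec:anarchy}

Let $v_L^{\rm NE}$ be the sum of the equilibrium payoffs in the game of
Section~\ref{sec:game}. Let $v_L^{\rm opt}$ be the largest sum of
payoffs under centralized power control.

\begin{Theorem}\label{thm:anarchy}
Fix $g\in(0,1)$, the common budget $\bar T$, the weights and the noise
levels. Then $v^{\rm NE}_L\to1/g$ as $L\to\infty$, and
$v_L^{\rm opt}\le V(L\bar T)+2/g$. Moreover:

(i) If $1/\sqrt g$ is an integer, then
$V(L\bar T)\le C_L\le V(gL\bar T)/g$. Hence $C_L/v^{\rm NE}_L$ is of
order $\ln L$.

(ii) Otherwise $c>0$ and $C_L/v_L^{\rm NE}\sim gcL$.
\end{Theorem}

{\it Proof.} For large $L$, (\ref{eq:NE}) gives
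$T_i=\bar T+(\bar N-N_i)/(1+(L-1)g)$. So each payoff is
$(1+o(1))/(gL)$. Next take any allocation, and let $\Sigma_i$ be the
total power on sub-channel $i$. The strongest user there gets at most
$\ln(1+\Sigma_i/N_i)$. Any other active user has $T^j_i\le\Sigma_i/2$
and gets at most $2T^j_i/(g\Sigma_i)$. Summation gives the bound on
$v_L^{\rm opt}$.

In (i) the lower bound is achieved by time division. The upper bound is
Lemma~\ref{lem:mask} with $S=\lambda\xi$, $q=\lambda$, $\ell=L$ and
$\varepsilon=1$. In (ii), let the users transmit on a single
sub-channel during a fraction of the time so small that their burst
power gives $\INR>1$. For this flat channel $A>0$, and $B>0$ because
$\lambda$ is not an integer. So $c>0$ by
Proposition~\ref{prop:lower}. \hfill$\square$

\medskip
In case (ii), even optimal power control obtains only a fraction
$O(\ln L/L)$ of the capacity.

Lemma~\ref{lem:key} holds for finite $L$, so it also applies when the
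power tends to infinity first. The degrees of freedom are
$d_L=\limsup_{\bar T\to\infty}C_L/\ln\bar T$. At rational gains it is
known that $d_L<L/2$ for $L\ge3$ \cite{EO}. We can now give the exact
rate of growth.

\begin{Theorem}\label{thm:dof}
Let $\sqrt g=k/p$ in lowest terms. If $k=1$, then $d_L\le p^2$ for all
$L$. If $k\ge2$, then
$$
d_L=(2+o(1))\,\frac{L\ln k}{\ln L}\qquad\text{as } L\to\infty .
$$
\end{Theorem}

{\it Proof.} The case $k=1$ follows from Lemma~\ref{lem:mask} as above.
Let $k\ge2$. We have $B_{k,p}=2\ln k$, and $G(x)=\ln\bar T+O(1)$ for
fixed $x>0$. So Lemma~\ref{lem:key} with $\varepsilon=1/4$ gives
$$
\frac{d_L}L\le\frac1r+\frac{k^2}\ell+
\frac{(p+2\ell rk^r)^2}{\lfloor L/2\rfloor}.
$$
Take $\ell=\lceil\ln^2L\rceil$ and
$r=\lfloor\log_k(\sqrt L/\ln^4L)\rfloor$. The first term is
$(2+o(1))\ln k/\ln L$, and the other two are $O(\ln^{-2}L)$.

For the lower bound we use digit expansions, as in \cite{JV,EO}. Put
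$\sigma^2=k^2(p^2+k^2L)$ and $b=\lceil\sigma\ln L\rceil$. In each
coordinate let $\xi_j=k\sum_{s=1}^\tau b^sD_{j,s}$, where the digits
$D_{j,s}$ are independent and uniform on $\{0,\ldots,k-1\}$. The budget
allows $\tau=\ln\bar T/(2\ln b)-O(1)$. In that coordinate
$$
Y_j=\sum_sb^sM_s+Z,\qquad M_s=pD_{j,s}+k\sum_{l\ne j}D_{l,s}.
$$
The integer $M_s$ has variance at most $\sigma^2$, and its residue
modulo $k$ determines $D_{j,s}$. Modulo $b$, the number $Y_j/b^s$
equals $M_s$ plus a term with known mean and variance at most
$3\sigma^2/b^2$. We recover $M_s$ if this term is less than $1/2$ away
from its mean and $|M_s-\E M_s|<b/2$. By Chebyshev's inequality the
probability of failure is at most $16/\ln^2L$. By Fano's inequality and
the independence of the digits, each real sample carries at least
$\tau(1-o(1))\ln k$ nats about $\xi_j$, where $o(1)$ does not depend on
$\bar T$. Random coding with single user decoding achieves this rate
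for all users at once. Hence $d_L\ge(1-o(1))L\ln k/\ln b$, and
$\ln b\sim\frac12\ln L$. \hfill$\square$

\section{Numerical examples}
\label{sec:num}

{\it Flat channel.} Let $\SNR=10^4$. Then (\ref{eq:main}) is exact for
all $g\ge0.1$. Some values are given below.

\begin{center}
\begin{tabular}{c|c|c|c}
$g$ & minimum attained by & $c$ & $C_L/v_L^{\rm NE}$ for large $L$\\
\hline
$1/4$ & $(k,p)=(1,2)$ & $0$ & order $\ln L$\\
$64/169$ & $\frac12\ln\INR$ & $4.120$ & $1.56\,L$\\
$4/9$ & $(k,p)=(2,3)$ & $1.386$ & $0.62\,L$\\
$1/2$ & $(k,p)=(5,7)$ & $3.917$ & $1.96\,L$\\
$0.9$ & $(k,p)=(1,1)$ & $3.308$ & $2.98\,L$
\end{tabular}
\end{center}

\noindent
The limiting equilibrium sum rate $1/g$ decreases with the crosstalk,
whereas the capacity is far from monotone.

{\it Five sub-channels.} Take the noise profile used in \cite{AAG},
namely $\pi_i=1/5$ and $N_i=1.7^{i-1}$ for $i\in[1,5]$, and let
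$g=4/9$. Then $B_{2,3}=\ln4$ for every allocation. Uniform power gives
$A=\frac12\ln\bigl(4\bar T/(9\cdot1.7^2)\bigr)$. By
Theorem~\ref{thm:general}(iii), $c=\ln4$ for all $\bar T\ge104.04$.
Beyond this budget, more power does not raise the many-user capacity.

\section{Conclusion}

For equal budgets and a common positive cross gain, we have found the
many-user capacity of the flat symmetric Gaussian interference channel
at every gain when $\INR\ge1000$, and inside the Ford discs at every
power. For parallel channels the corresponding power allocation formula
is exact under the conditions of Theorem~\ref{thm:general}, and its
error vanishes at high power in all cases. These results supply the
cooperative benchmark for the symmetric water filling game with many
users. They also give the growth of the degrees of freedom at rational
gains.

We have not optimized the constant 1000, and the exact value for
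$\INR<1000$ outside the Ford discs remains open in general. For finite
$L$ the number $c$ is a lower bound on $C_L/L$, but the error term of
Lemma~\ref{lem:key} decays slowly, and our results do not determine the
capacity of a small network. Unequal budgets and cross links with
different phases are not covered.

\begin{thebibliography}{99}

\bibitem{AAG} E. Altman, K. Avrachenkov and A. Garnaev, ``Closed form
solutions for symmetric water filling games'', INRIA Research Report
no.6254, arXiv:0707.3936, 2007.

\bibitem{AV} V.S. Annapureddy and V.V. Veeravalli, ``Gaussian
interference networks: sum capacity in the low interference regime and
new outer bounds on the capacity region'', arXiv:0802.3495, 2008.

\bibitem{BGL} S.G. Bobkov, I. Gentil and M. Ledoux,
``Hypercontractivity of Hamilton--Jacobi equations'', {\it J. Math.
Pures Appl.}, v.80, 2001.

\bibitem{BPT} G. Bresler, A. Parekh and D. Tse, ``The approximate
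capacity of the many-to-one and one-to-many Gaussian interference
channels'', {\it IEEE Trans. Information Theory}, v.56, 2010.

\bibitem{EO} R. Etkin and E. Ordentlich, ``On the degrees-of-freedom of
the $K$-user Gaussian interference channel'', arXiv:0901.1695, 2009.

\bibitem{ETW} R. Etkin, D. Tse and H. Wang, ``Gaussian interference
channel capacity to within one bit'', {\it IEEE Trans. Information
Theory}, v.54, 2008.

\bibitem{JV} S.A. Jafar and S. Vishwanath, ``Generalized degrees of
freedom of the symmetric Gaussian $K$ user interference channel'',
arXiv:0804.4489, 2008.

\bibitem{KV} V.A. Kaimanovich and A.M. Vershik, ``Random walks on
discrete groups: boundary and entropy'', {\it Annals of Probability},
v.11, 1983.

\bibitem{Nam} J. Nam, ``Capacity bounds for the $K$-user Gaussian
interference channel'', arXiv:1506.03319, 2015.

\bibitem{NG} B. Nazer and M. Gastpar, ``Compute-and-forward: harnessing
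interference through structured codes'', {\it IEEE Trans. Information
Theory}, v.57, 2011.

\bibitem{OE} O. Ordentlich and U. Erez, ``On the robustness of lattice
interference alignment'', {\it IEEE Trans. Information Theory}, v.59,
2013.

\bibitem{OEN} O. Ordentlich, U. Erez and B. Nazer, ``The approximate
sum capacity of the symmetric Gaussian $K$-user interference channel'',
{\it IEEE Trans. Information Theory}, v.60, 2014, arXiv:1206.0197.

\bibitem{PW} Y. Polyanskiy and Y. Wu, ``Wasserstein continuity of
entropy and outer bounds for interference channels'', {\it IEEE Trans.
Information Theory}, v.62, 2016.

\bibitem{Ro} C.A. Rogers, ``Mean values over the space of lattices'',
{\it Acta Mathematica}, v.94, 1955.

\bibitem{Si} C.L. Siegel, ``A mean value theorem in geometry of
numbers'', {\it Annals of Mathematics}, v.46, 1945.

\bibitem{SJVJ} S. Sridharan, A. Jafarian, S. Vishwanath and S.A. Jafar,
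``Capacity of symmetric $K$-user Gaussian very strong interference
channels'', arXiv:0808.2314, 2008.

\bibitem{St} A.J. Stam, ``Some inequalities satisfied by the quantities
of information of Fisher and Shannon'', {\it Information and Control},
v.2, 1959.

\bibitem{Ta} M. Talagrand, ``Transportation cost for Gaussian and other
product measures'', {\it Geometric and Functional Analysis}, v.6, 1996.

\bibitem{WSV} Y. Wu, S. Shamai and S. Verd\'u, ``Information dimension
and the degrees of freedom of the interference channel'', {\it IEEE
Trans. Information Theory}, v.61, 2015.

\end{thebibliography}
\end{document}
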